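# A short proof of input-to-state stability for two-layer control of buck converter networks, with a corrected coupling gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baldivieso-Monasterios, Sadabadi and Konstantopoulos study buck converter networks under bounded integral current control and distributed predictive voltage control. Their main theorem asserts input-to-state stability (ISS) when the local value functions are Lipschitz and a scalar small-gain condition holds. One gain in that condition is introduced only informally. We show with three converters that the theorem is false if this gain is the linear function its derivation suggests. We then define the gain through a weighted mean of the node errors and give a short, self-contained proof of the theorem so corrected. As in the original analysis, the lines are static and the steady-state targets are unsaturated. The load mismatch is the only input in our estimate, which holds while the constraints are met and the local problems are feasible. If the operating point is interior to the feasible set, it holds for all time for small initial errors and mismatches.

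## 1. Introduction

A converter in a DC microgrid must keep its current within its rating while regulating a voltage that is coupled to those of its neighbours. Baldivieso-Monasterios, Sadabadi and Konstantopoulos (2021), henceforth BSK, assign these tasks to two layers. The inner layer is the current limiter of Konstantopoulos and Baldivieso-Monasterios (2020). The outer layer is a receding horizon controller that measures the neighbouring voltages once per period and freezes them in its prediction. Theorem 2 of BSK states that the closed loop is ISS. Its proof combines a logarithmic Lyapunov function for the current loops, the local value functions, and an analysis of the network equilibria. We know of no other proof. All our comments refer to the arXiv version, which we have not compared with the later journal text.

The tools we use are classical. The decrease of a value function under a shifted input is surveyed by Mayne et al. (2000), and the passage from its continuity to robustness by Limon et al. (2009). Weighted sums of local Lyapunov functions are treated by Šiljak (1978), and general network small-gain conditions by Dashkovskiy et al. (2010). Raimondo et al. (2007) apply ISS arguments to decentralised predictive control. Noroozi and Sharifi (2026) study a different non-iterative scheme, which exchanges predicted trajectories, and apply it to a DC microgrid. Our last steps are explicit versions of the discrete-time ISS argument of Jiang and Wang (2001) and the intersample argument of Nešić et al. (1999). The idea of setting the change in the frozen coupling against the nominal decrease is that of BSK.

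The theorem needs a correction before it can be proved. Its small-gain condition evaluates all the local decrease rates at one argument. BSK take this argument to be the norm of the network voltage error, although each rate is available only at the error of its own node. **We do not prove the theorem under that reading, because it is then false.** We keep the small-gain inequality and change the definition of the gain $\alpha_V$ that occurs in it.

The paper makes two contributions.

i) We prove the corrected theorem (Theorem 1) along all feasible solutions, for Lipschitz value functions and unsaturated targets. The simplification comes from two observations: the current loops are predicted exactly, and the cost paid in one period controls the whole predicted state. No Lyapunov function for the current loops and no analysis of perturbed equilibria is then needed. No result of BSK is used.

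ii) We give an unstable network that satisfies the uncorrected hypotheses (Proposition 1). With other line conductances, the same converters satisfy the corrected ones.

**Notation.** The symbol $|\cdot|$ denotes the Euclidean norm and its induced matrix norm, and $\mathbf 1$ is the vector of ones. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The conductance-weighted Laplacian $\mathcal L$ is symmetric and positive semidefinite, with diagonal part $\mathcal L^D$. We put $Y=\mathcal L^D-\mathcal L$ and write $Y_i$ for its $i$th row. Thus $|Y_i|$ is the quantity $|\mathcal L_i^C|$ of BSK.

## 2. Preliminaries

### 2.1. Converters and current control

We use the model on which BSK base their stability analysis. The lines are static, and the integrator angle $\sigma_i$ is replaced by $s_i=\sin\sigma_i$. Node $i$ has state $x_i=(v_i,\tilde i_i,s_i)$, shifted current reference $u_i$, and dynamics

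$$C_i\dot v_i=-\mathcal L_{ii}v_i-g_i(v_i)d_i+i_{s,i}+\tilde i_i+w_i,\qquad w_i=Y_iv,\tag{1a}$$

$$L_i\dot{\tilde i}_i=-R_i\tilde i_i+M_is_i,\tag{1b}$$

$$M_i\dot s_i=k_{I,i}(u_i-\tilde i_i)(1-s_i^2).\tag{1c}$$

The parameters $C_i,L_i,k_{I,i}$ and $R_i=r_i+k_{P,i}$ are positive, $i_{s,i}=I_i^{\max}/2$, and $M_i=R_ii_{s,i}$. The load parameter $d(\cdot)$ is measurable and bounded. The controller knows a constant nominal value $\bar d$, and the *load mismatch* is $\mu=\sup_t|d(t)-\bar d|$.

### 2.2. Constraints and control objective

**Assumption 1 (Constraints and loads).** The state and input constraint sets $\mathbb X_i$ and $\mathbb U_i$ are compact. The function $g_i$ is $\mathcal C^1$ near a compact interval that contains the reference voltage $v^*$ and all voltages allowed by $\mathbb X_i$.

Write $\mathbb X=\prod_i\mathbb X_i$. On these intervals, let $G$ be a common Lipschitz constant of the functions $g_i(\cdot)\bar d_i$, and let $\Gamma$ be a common bound for $|g_i|$.

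For a frozen coupling $w_i$, the *target* of node $i$ is its nominal equilibrium at voltage $v^*$:

$$u_i^{\rm eq}(w_i)=\mathcal L_{ii}v^*+g_i(v^*)\bar d_i-i_{s,i}-w_i,\qquad x_i^{\rm eq}(w_i)=\Big(v^*,\,u_i^{\rm eq},\,\tfrac{R_i}{M_i}u_i^{\rm eq}\Big).\tag{2}$$

This is the unsaturated target used in Section 4.2.2 of BSK. The operating point $x^*$ is given by $x_i^*=x_i^{\rm eq}(\mathcal L_{ii}v^*)$. The *node errors* are

$$\xi_i=x_i-x_i^{\rm eq}(Y_iv)=x_i-x_i^*+\Big(0,1,\tfrac{R_i}{M_i}\Big)\,Y_i(v-v^*\mathbf 1).$$

The linear map $x-x^*\mapsto\xi$ keeps the voltage components and adds combinations of them to the others. It is therefore invertible, so $|\xi|$ and $|x-x^*|$ are equivalent up to constant factors.

We will use the following standard fact.

**Lemma 1 (Comparison).** *Let $f,h\ge0$ be continuous on a compact set, with $h=0$ wherever $f=0$. Then $h\le\chi(f)$ for some $\chi\in\mathcal K_\infty$ with $\chi(r)\ge r$.*

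*Proof.* The function $\chi_0(r)=\sup(\{0\}\cup\{h(z):f(z)\le r\})$ is bounded and nondecreasing. By compactness it tends to $0$ as $r\to0$. Take $\chi(0)=0$ and $\chi(r)=r+r^{-1}\int_r^{2r}\chi_0$ for $r>0$. ∎

## 3. Interconnection analysis

Let $\delta>0$ be the sampling period. The *prediction* $\hat x_i$ is the solution of (1) from $x_i(0)$ with $d_i=\bar d_i$ and with $w_i$ frozen at its initial value.

Fix constant inputs $u_i$. Suppose that the predictions stay in $\mathbb X_i$ on $[0,\delta]$, and that the true solution stays in $\mathbb X$ on $[0,\tau]$, where $\tau\le\delta$. With $C_{\min}=\min_iC_i$, define

$$p_i=\max_{[0,\delta]}|\hat x_i(t)-x_i^{\rm eq}(w_i(0))|,\qquad \Delta=\max_{[0,\tau]}|v(t)-v(0)|,\qquad \theta=\frac{\delta}{C_{\min}}\exp\frac{G\delta}{C_{\min}},$$

and let $p=(p_i)_i$.

**Lemma 2 (One sampling period).** *Under Assumption 1, the true currents and integrator states equal their predictions on $[0,\tau]$, and on this interval*

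$$|x_i(t)-\hat x_i(t)|\le\theta\big(|Y_i|\Delta+\Gamma\mu\big),\tag{3}$$

$$\Delta\le\theta\big((|\mathcal L^D|+G+1)|p|+\Gamma\mu\big).\tag{4}$$

*Proof.* The first claim holds because (1b) and (1c) contain neither voltages nor loads.

Both bounds follow from one Grönwall estimate. Let $C$ be diagonal with entries at least $C_{\min}$. Suppose that $y(0)=0$ and $y^\top C\dot y\le G|y|^2+b|y|$ almost everywhere, for a constant $b\ge0$. Then $z=(y^\top Cy)^{1/2}$ satisfies $\dot z\le Gz/C_{\min}+b/\sqrt{C_{\min}}$. Hence $|y|\le z/\sqrt{C_{\min}}\le\theta b$.

For (3), apply this to $y=v_i-\hat v_i$, which satisfies

$$C_i\dot y=-\mathcal L_{ii}y-(g_i(v_i)-g_i(\hat v_i))\bar d_i+Y_i(v-v(0))-g_i(v_i)(d_i-\bar d_i).$$

For (4), take $y=v-v(0)$. By (1a) and (2), with $u_i^{\rm eq}=u_i^{\rm eq}(w_i(0))$,

$$C_i\dot y_i=-(\mathcal Ly)_i-\mathcal L_{ii}(v_i(0)-v^*)-(g_i(v_i)-g_i(v^*))\bar d_i+(\tilde i_i-u_i^{\rm eq})-g_i(v_i)(d_i-\bar d_i).$$

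Here $y^\top\mathcal Ly\ge0$. Both $|v_i(0)-v^*|$ and $|\tilde i_i-u_i^{\rm eq}|$ are at most $p_i$, and $|v_i-v^*|\le|y_i|+p_i$. The estimate therefore applies with $b=(|\mathcal L^D|+G+1)|p|+\Gamma\mu$. ∎

## 4. Distributed voltage regulation

### 4.1. Optimal control problem

Let $T=N\delta$ with $N\ge1$ an integer. Given its state $x_i$ and a coupling $w_i$ in a compact set $\mathbb W_i$, node $i$ solves the optimal control problem (OCP) of minimising

$$\psi_i(\hat x_i(T)-x_i^{\rm eq})+\int_0^T\ell_i(\hat x_i-x_i^{\rm eq},\,u_i-u_i^{\rm eq})\,dt.$$

The input takes values in $\mathbb U_i$ and is constant on each sampling interval. The constraints are $\hat x_i(t)\in\mathbb X_i$ on $[0,T]$ and $\hat x_i(T)\in\mathbb X_{f,i}(w_i)$.

**Assumption 2 (Costs).** The functions $\ell_i$ and $\psi_i$ are continuous, nonnegative and zero at the origin. Moreover, $\ell_i>0$ whenever the voltage error is nonzero.

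**Assumption 3 (Terminal ingredients).** For each $w_i\in\mathbb W_i$, we have $u_i^{\rm eq}\in\mathbb U_i$, and $\mathbb X_{f,i}(w_i)$ is a closed subset of $\mathbb X_i$ containing $x_i^{\rm eq}$. From each point of $\mathbb X_{f,i}(w_i)$, some constant input in $\mathbb U_i$ keeps the prediction in $\mathbb X_i$ on $[0,\delta]$ and gives

$$\hat x_i(\delta)\in\mathbb X_{f,i}(w_i),\qquad \psi_i(\hat x_i(\delta)-x_i^{\rm eq})+\int_0^\delta\ell_i\,dt\le\psi_i(\hat x_i(0)-x_i^{\rm eq}).$$

Assumptions 1–3 are what we need of Assumptions 1 and 3–5 of BSK, written for the target (2). Assumption 2 covers positive definite stage costs as well as those that penalise only the voltage and the input.

Let $\mathcal Z_i$ be the set of pairs $(x_i,w_i)$ for which the OCP is feasible. On this set a minimiser exists by compactness. Denote the optimal value by $V_i(x_i,w_i)$ and the first input value of any minimiser by $\kappa_i(x_i,w_i)$. The closed loop applies $u_i=\kappa_i(x_i(k\delta),Y_iv(k\delta))$ on $[k\delta,(k+1)\delta)$. Its feasible set is

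$$\mathcal F=\{x:(x_i,Y_iv)\in\mathcal Z_i\text{ for all }i\}\subseteq\mathbb X.$$

**Definition 1 (Admissible solution).** A closed-loop solution, on a finite or infinite interval starting at $0$, is *admissible* if it stays in $\mathbb X$ and lies in $\mathcal F$ at every sampling instant of that interval.

### 4.2. Properties of the OCP

#### 4.2.1. Feasibility and decrease for a frozen coupling

**Lemma 3 (Nominal decrease).** *Under Assumptions 1–3 there is $\chi\in\mathcal K_\infty$ with the following property. For every $i$ and $(x_i,w_i)\in\mathcal Z_i$, the prediction with input $\kappa_i(x_i,w_i)$ satisfies $(\hat x_i(\delta),w_i)\in\mathcal Z_i$ and*

$$V_i(\hat x_i(\delta),w_i)\le V_i(x_i,w_i)-\chi^{-1}(p_i).$$

*Proof.* Delete the first value of the optimal input and append the value given by Assumption 3. The new input is feasible from $\hat x_i(\delta)$. It costs at most $V_i(x_i,w_i)-\lambda_i$, where $\lambda_i=\int_0^\delta\ell_i\,dt$.

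Both $\lambda_i$ and $p_i$ are continuous on the compact set of triples $(x_i,w_i,u_i)\in\mathbb X_i\times\mathbb W_i\times\mathbb U_i$ whose prediction stays in $\mathbb X_i$ on $[0,\delta]$. If $\lambda_i=0$, the predicted voltage is identically $v^*$. Then (1a) forces $\tilde i_i\equiv u_i^{\rm eq}$, and (1b) forces $s_i\equiv R_iu_i^{\rm eq}/M_i$, so $p_i=0$. Lemma 1 gives $p_i\le\chi_i(\lambda_i)$, and we take $\chi=\max_i\chi_i$. ∎

Since $p_i\ge|x_i-x_i^{\rm eq}(w_i)|$, there are functions $\alpha_{3i}\in\mathcal K$ with

$$V_i(\hat x_i(\delta),w_i)\le V_i(x_i,w_i)-\alpha_{3i}\big(|x_i-x_i^{\rm eq}(w_i)|\big)\quad\text{on }\mathcal Z_i.\tag{5}$$

Fix any such functions. They are the decrease rates in the theorem of BSK.

#### 4.2.2. Closed-loop stability

Suppose, as in that theorem, that each $V_i$ is $L_V$-Lipschitz on $\mathcal Z_i$. Staying at the target is feasible and costs nothing, so $V_i(x_i^{\rm eq}(w_i),w_i)=0$. Together with Lemma 3 and $V_i\ge0$, this gives

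$$\chi^{-1}(p_i)\le V_i(x_i,Y_iv)\le L_V|\xi_i|\qquad(x\in\mathcal F).\tag{6}$$

Given weights $\eta_i>0$, define the *mean error* $\rho=\rho(x)$ by

$$\sum_i\eta_i\alpha_{3i}(\rho)=\sum_i\eta_i\alpha_{3i}(|\xi_i|).\tag{7}$$

It lies between $\min_i|\xi_i|$ and $\max_i|\xi_i|$, is continuous in $x$, and vanishes only at $x^*$. For linear rates it is a weighted average of the node errors.

**Definition 2 (Increment gain).** A function $\alpha_V\in\mathcal K$ is an *increment gain* for the weights $\eta$ if there is $c\ge0$ such that

$$(1+\theta)\Delta\le\alpha_V(\rho)+c\mu\tag{8}$$

on every sampling period of every admissible solution. Here $\rho$ is evaluated at the start of the period.

An increment gain exists for all weights. Indeed, (6) and Lemma 1 on $\mathbb X$ give $|p|\le\sum_i\chi(L_V|\xi_i|)\le\tilde\chi(\rho)$ for some $\tilde\chi\in\mathcal K_\infty$. By (4), any bound $|p|\le\tilde\chi(\rho)$ yields the gain

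$$\alpha_V=K\tilde\chi,\qquad K=\theta(1+\theta)(|\mathcal L^D|+G+1).\tag{9}$$

**Remark 1 (The correction).** BSK introduce $\alpha_V$ while bounding the same voltage increment. They replace $(G+|\mathcal L^D|)\int_t^{t+\delta}|v-v^*\mathbf 1|$ by $\alpha_V(|v-v^*\mathbf 1|)$, which suggests a linear gain such as $\delta(G+|\mathcal L^D|)r$. Definition 2 differs in two ways. Its argument is $\rho$, which depends on the weights and includes the current and integrator errors. The factor $1+\theta$ accounts for the drift of the true state from its prediction.

**Theorem 1 (Closed-loop stability).** *Let Assumptions 1–3 hold, and let each $V_i$ be $L_V$-Lipschitz on $\mathcal Z_i$. Suppose there are weights $\eta_i>0$ and an increment gain $\alpha_V$ for them such that*

$$\alpha(r)=\sum_i\eta_i\alpha_{3i}(r)-L_V\Big(\sum_i\eta_i|Y_i|\Big)\alpha_V(r)\tag{10}$$

*is a $\mathcal K$-function. Then there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every admissible solution satisfies*

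$$|x(t)-x^*|\le\beta(|x(0)-x^*|,t)+\gamma(\mu).\tag{11}$$

*If $x^*$ is interior to $\mathcal F$, then every solution with $|x(0)-x^*|$ and $\mu$ sufficiently small is admissible on $[0,\infty)$.*

*Proof.* Let $\Psi_k$ and $\rho_k$ be the values of $\sum_i\eta_iV_i(x_i,Y_iv)$ and $\rho$ at time $k\delta$. The positive constants $c_1,c_2,c_3$ below do not depend on the solution.

*One period.* By (3) and (8), the true pair $(x_i,w_i)$ at the end of period $k$ differs from the predicted pair by at most

$$\theta(|Y_i|\Delta+\Gamma\mu)+|Y_i|\Delta\le|Y_i|\alpha_V(\rho_k)+(c|Y_i|+\theta\Gamma)\mu.$$

Both pairs lie in $\mathcal Z_i$. Apply the Lipschitz bound and (5), sum with the weights $\eta_i$, and use (7). This gives

$$\Psi_{k+1}\le\Psi_k-\alpha(\rho_k)+c_1\mu.\tag{12}$$

*Iteration.* Apply Lemma 1 on $\mathbb X$ to $f=\alpha(\rho)$ and $h=L_V\sum_i\eta_i|\xi_i|$, and let $a\in\mathcal K_\infty$ be the inverse of the resulting function. Then $a(r)\le r$, and $a(\Psi_k)\le\alpha(\rho_k)$ by (6).

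Put $b=a^{-1}(2c_1\mu)$. By (12), if $\Psi_k\ge b$ then $\Psi_{k+1}\le\Psi_k-\frac12a(\Psi_k)$, and otherwise $\Psi_{k+1}\le b+c_1\mu$. So the sequence never leaves $[0,b+c_1\mu]$ after entering it. If $\Psi_k$ lies above this interval, each of the first $k$ steps decreased the sequence by at least $\frac12a(\Psi_k)$. In that case

$$\Psi_0\ge\Psi_k+\tfrac k2a(\Psi_k)\ge\tfrac{k+2}2a(\Psi_k).$$

In either case,

$$\Psi_k\le\max\Big\{a^{-1}\Big(\frac{2\Psi_0}{k+2}\Big),\ a^{-1}(2c_1\mu)+c_1\mu\Big\}.\tag{13}$$

*Between samples.* At the start of period $k$ we have $|\xi|\le|p|$. During the period, the voltage vector moves by at most $\Delta$, and $(\tilde i_i,s_i)$ moves by at most $2p_i$. By (4) and (6), throughout the period,

$$|x(t)-x^*|\le c_2(|p|+\mu)\le\varphi(\Psi_k)+c_2\mu,\qquad\varphi(r)=c_2\sum_i\chi(r/\eta_i).$$

Also $\Psi_0\le c_3|x(0)-x^*|$ by (6), and $k+2\ge1+t/\delta$. Hence (13) gives (11) with

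$$\beta(r,t)=\varphi\Big(a^{-1}\Big(\frac{2c_3r}{1+t/\delta}\Big)\Big),\qquad\gamma(\mu)=\varphi\big(a^{-1}(2c_1\mu)+c_1\mu\big)+c_2\mu.$$

*Feasibility.* Suppose $\mathcal F$ contains the closed ball of radius $r_0$ about $x^*$. Let $x(0)$ lie in its interior, with $\beta(|x(0)-x^*|,0)+\gamma(\mu)<r_0$. The solution exists and is admissible up to and including the first time it reaches the boundary of the ball. By (11) there is no such time. ∎

**Remark 2 (Inputs).** The final inequality of BSK keeps the feedback term $|u-u^{\rm eq}|$ next to the load mismatch. In (11) this term is absent, so admissible solutions on $[0,\infty)$ converge to $x^*$ when $d=\bar d$. One may instead allow a multiple of $|u-u^{\rm eq}|$ on the right of (8). The same proof then gives (11) with $\mu+\sup|u-u^{\rm eq}|$ in place of $\mu$.

## 5. A three-converter example

This section shows that a correction is necessary and that the corrected hypotheses can be met. It is not used in the proof of Theorem 1.

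Connect three converters in a triangle, with conductances $Y_{12}=Y_{13}=\varepsilon\in(0,1]$ and $Y_{23}\in(0,2]$. Then $\mathcal L_{ii}\le3$. At every node take $C_i=L_i=k_{I,i}=1$, $R_i=2$ and $I_i^{\max}=12$. Put $e_i=v_i-v^*$ and $q_i=12s_i-\tilde i_i$. Choose the load $g_i(v_i)=6+e_i+2e_i^3$, with nominal parameter $\bar d_i=1$ in the range $[-1,3]$. For $d=\bar d$, the model (1) becomes

$$\dot e_i=-(\mathcal Le)_i-e_i-2e_i^3+\tilde i_i,\qquad \dot{\tilde i}_i=-\tilde i_i+q_i,\qquad \dot q_i=-q_i+(1-s_i^2)u_i+s_i^2\tilde i_i.\tag{14}$$

The operating point is the origin. Choose the convex sets

$$\mathbb X_i=\mathbb X_{f,i}=\{|e_i|\le1,\ |\tilde i_i|\le3,\ |q_i|\le3\},\qquad\mathbb U_i=[-3,3],\qquad\mathbb W_i=\mathcal L_{ii}[v^*-1,v^*+1].$$

Dropping the node index, let $\zeta=(e,\ \tilde i-u^{\rm eq},\ q-u^{\rm eq})$. This is an invertible linear function of $x_i-x_i^{\rm eq}$. With $\|\zeta\|=|\zeta_1|+|\zeta_2|+|\zeta_3|$, take

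$$\psi=2\big(|\zeta_1|+3|\zeta_2|+4|\zeta_3|\big),\qquad\ell=\ell^0+n|u-u^{\rm eq}|.$$

Here $\ell^0$ is either $\|\zeta\|$, which makes $\ell$ positive definite, or $e^2$, which gives a stage cost of the form simulated by BSK. Fix any $N\ge1$.

**Proposition 1 (The uncorrected gain does not suffice).** *There are $\delta,n,a_0,L_V>0$, independent of the conductances, such that Assumptions 1–3 hold, $\mathcal F=\mathbb X$, each $V_i$ is $L_V$-Lipschitz, $\kappa_i=u_i^{\rm eq}$, and (5) holds with $\alpha_{3i}(r)=a_0r$. Moreover:*

*i) Let $Y_{23}=2$, $\eta=(1,\varepsilon,\varepsilon)$ and $c_0>0$. For all small $\varepsilon$, the function (10) is of class $\mathcal K$ for every linear $\alpha_V$ of slope at most $c_0$. Yet $x^*$ is unstable for $d=\bar d$.*

*ii) Let $Y_{23}=\varepsilon$. For all small $\varepsilon$, all the hypotheses of Theorem 1 hold.*

*Proof.* We first let $\delta$ be arbitrary.

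*The assumptions.* On $\mathbb X_i$ we have $|s|\le\frac12$. On $\mathbb W_i$ we have $|u^{\rm eq}|\le\mathcal L_{ii}\le3$, so the targets satisfy the constraints. For any input in $\mathbb U_i$ and coupling in $\mathbb W_i$, the vector field does not point outwards on any face of $\mathbb X_i$. Thus $\mathbb X_i$ is invariant, every input sequence is feasible, and $\mathcal F=\mathbb X$.

With $u=u^{\rm eq}$, the prediction satisfies

$$\dot\zeta_1=-(1+\mathcal L_{ii}+2\zeta_1^2)\zeta_1+\zeta_2,\qquad\dot\zeta_2=-\zeta_2+\zeta_3,\qquad\dot\zeta_3=-\zeta_3+s^2\zeta_2.$$

Hence $\dot\psi\le-2\|\zeta\|$ almost everywhere, and $\|\dot\zeta\|\le6\|\zeta\|$. As $\ell^0\le\|\zeta\|$, Assumption 3 follows. Assumptions 1 and 2 are immediate.

*The controller.* By Grönwall's inequality on $\mathbb X_i$, replacing $u^{\rm eq}$ by another input $u$ changes $\psi(\zeta(T))+\int_0^T\ell^0$ by at most $n_0\int_0^T|u-u^{\rm eq}|$, where $n_0$ depends only on $T$. For $n>n_0$, the unique minimiser is therefore $u\equiv u^{\rm eq}$. Lipschitz dependence of this prediction on $(x_i,w_i)$ gives a constant $L_V$ that depends only on $T$. Along the prediction,

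$$V_i(x_i,w_i)-V_i(\hat x_i(\delta),w_i)\ge\int_T^{T+\delta}(-\dot\psi-\ell^0)\,dt\ge\delta\exp(-6(T+\delta))\,\|\zeta(0)\|,$$

which gives $a_0$. Since $\psi$ does not increase, we also have $p_i\le P|\xi_i|$ for an absolute constant $P$.

*Part i).* We have $\sum_i\eta_i|Y_i|=\sqrt2\,\varepsilon+2\varepsilon\sqrt{4+\varepsilon^2}\le6\varepsilon$. So (10) is linear with slope at least $a_0-6L_Vc_0\varepsilon$, which is positive for small $\varepsilon$.

The closed-loop input is $u=-Ye(k\delta)$, so the map over one period is smooth in the state and in $\varepsilon$. Linearise it at the origin with $\varepsilon=0$. The subspace on which node 1 is at rest and nodes 2 and 3 have equal states is invariant. On it, (14) gives

$$\dot e=-e+\tilde i,\qquad\dot{\tilde i}=-\tilde i+q,\qquad\dot q=-q-2e(0).$$

As $\delta\to\infty$, the period map of this system tends to $(e,\tilde i,q)\mapsto-2e\,(1,1,1)$, which has the eigenvalue $-2$. Fix $\delta$ so large that the period map has an eigenvalue of modulus greater than $1$, and choose $n,a_0,L_V$ for this $\delta$. By continuity, such an eigenvalue persists for small $\varepsilon>0$. A fixed point of a $\mathcal C^1$ map whose derivative has such an eigenvalue is unstable.

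*Part ii).* Take $\eta_i=1$. Then $\rho=\frac13\sum_i|\xi_i|$ and $|p|\le3P\rho$. By (9), $\alpha_V(r)=3KPr$ is an increment gain, and $K$ is bounded independently of $\varepsilon$. The slope of (10) is $3a_0-9\sqrt2\,L_VKP\varepsilon$, which is positive for small $\varepsilon$. Finally, $x^*$ is interior to $\mathcal F=\mathbb X$. ∎

In part i), both $\mu$ and $u-u^{\rm eq}$ vanish, and feasibility is never lost. So even local ISS fails, whether or not $u-u^{\rm eq}$ is counted as an input. Since $c_0$ is arbitrary, the example covers the gain $\delta(G+|\mathcal L^D|)r$ of Remark 1. It also covers $KPr$, which by (4) is a valid gain from the Euclidean norm of the full error $\xi$. Enlarging the constant and including the current errors therefore does not rescue the statement. The gain in (10) has to take account of the weights, as it does in Definition 2.

## 6. Conclusions

With the gain $\alpha_V$ measured against the mean error (7), the small-gain condition of BSK implies ISS with respect to the load mismatch along all admissible solutions. This holds for static lines, unsaturated targets and Lipschitz value functions. The weighted sum of the value functions is the only Lyapunov function required, and the proof uses a Grönwall estimate, an input shift and a scalar recursion. With a linear gain that ignores the weights, the same condition can hold for an unstable network.

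## References

Baldivieso-Monasterios, P.R., Sadabadi, M.S., Konstantopoulos, G.C., 2021. Two-layer nonlinear control of DC-DC buck converters with meshed network topology. arXiv:2112.13385. Journal version: Automatica 155 (2023), 111111.

Dashkovskiy, S.N., Rüffer, B.S., Wirth, F.R., 2010. Small gain theorems for large scale systems and construction of ISS Lyapunov functions. SIAM Journal on Control and Optimization 48. arXiv:0901.1842.

Jiang, Z.-P., Wang, Y., 2001. Input-to-state stability for discrete-time nonlinear systems. Automatica 37, 857–869.

Konstantopoulos, G.C., Baldivieso-Monasterios, P.R., 2020. State-limiting PID controller for a class of nonlinear systems with constant uncertainties. International Journal of Robust and Nonlinear Control 30.

Limon, D., et al., 2009. Input-to-state stability: a unifying framework for robust model predictive control. In: Nonlinear Model Predictive Control, Lecture Notes in Control and Information Sciences 384. Springer, 1–26.

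Mayne, D.Q., Rawlings, J.B., Rao, C.V., Scokaert, P.O.M., 2000. Constrained model predictive control: stability and optimality. Automatica 36, 789–814.

Nešić, D., Teel, A.R., Sontag, E.D., 1999. Formulas relating KL stability estimates of discrete-time and sampled-data nonlinear systems. Systems & Control Letters 38, 49–60.

Noroozi, N., Sharifi, M., 2026. Distributed model predictive control via finite-step control Lyapunov functions. arXiv:2608.22382.

Raimondo, D.M., Magni, L., Scattolini, R., 2007. Decentralized MPC of nonlinear systems: an input-to-state stability approach. International Journal of Robust and Nonlinear Control 17, 1651–1667.

Šiljak, D.D., 1978. Large-Scale Dynamic Systems: Stability and Structure. North-Holland.
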